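# Conservative UCB from the Last Pull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conservative UCB algorithm of Wu, Shariff, Lattimore and Szepesvári (2016) keeps its return above a fixed fraction of a baseline in every round, at an additive cost in regret. We give a short proof of this theorem. All its regret bounds follow from two linear inequalities read off at the latest pull of each arm.

The proof also repairs a lost factor of two in the original argument. It recovers the published constant 6 whenever the confidence intervals are calibrated in the usual way. If only their joint validity is assumed, it gives 8, and we show that 8 is then the best possible constant.

## 1 Introduction

An auditor visits a retailer whose front page is chosen by a bandit algorithm. The algorithm may experiment only if, by its own pessimistic accounts, revenue stays above 90% of what the old page would have earned. The auditor wants to know how long this rule can hold experiments back.

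She could reconstruct the accounts for the last day on which the rule intervened, but there is an easier way. Each new design, when it was last shown, was plausibly the best one. Its pessimistic value is therefore not far below the best value, which caps the debt booked against it. Meanwhile the allowance for losses grows at a constant rate. Once the allowance exceeds the sum of the caps, the rule stops intervening.

We turn this reasoning into a proof of the main theorem of Wu et al. (2016, Theorem 2), with their algorithm unchanged. Our contributions are the following. **(i)** We prove the constraint, the gap-dependent bound and the worst-case bound by one short argument, given in full in Appendix A. **(ii)** We slightly sharpen the gap-dependent bound and give an explicit round from which the algorithm follows UCB up to the horizon. **(iii)** We examine the hypothesis on the confidence intervals. On its weakest reading the published constant is false and ours is optimal, although the published constant survives for identically distributed rewards. These last facts are not used in the main proof.

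### 1.1 Previous Work

Wu et al. first bound the number of pulls of each arm. They expand the failed budget test, at the last round in which the default arm is played, into functions of the pull counts. They then split on the sign of a coefficient and merge three estimates of each function. In the arXiv version of February 2016, this calculation places a lower confidence bound within one radius of the true mean. Valid intervals guarantee only two radii.

Kazerouni et al. (2017), Garcelon et al. (2020) and Du et al. (2021) also argue from the last conservative round, for linear bandits or for different budget tests. The simplest earlier analysis we know is that of Yang et al. (2022). It bounds the required budget by inserting a worst-case regret bound and maximizing a quadratic. Its worst-case penalty is better than ours when the default arm is nearly optimal, but it does not give the arm-by-arm bound considered here.

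We borrow several ingredients:

- Bounding an arm's gap by its confidence radius when it is pulled is the standard UCB argument (Auer et al., 2002; Abbasi-Yadkori et al., 2011).
- Kazerouni et al. use optimism to bring the baseline's gap into the budget.
- Wu et al. bound the time of the last default play in their adversarial analysis.
- The inequality $x(a-x)\le a^2/4$ underlies the quadratic estimates of both Wu et al. and Yang et al.

Our simplification is to bound the *lower confidence bound itself* from the latest pull. This removes the last default round, the substitution of pull counts and the split into cases.

## 2 Conservative Multi-Armed Bandits

The arms are $0,\dots,K$, with means $\mu_i\in[0,1]$. In round $t$ the learner pulls an arm $I_t$ and observes $\mu_{I_t}+\eta_{t,I_t}$. The noise variables are independent and 1-subgaussian, meaning that $\mathbb E e^{u\eta_{t,i}}\le e^{u^2/2}$ for all real $u$.

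Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds, and let $\hat\mu_{i,s}$ be the average of its first $s$ rewards. The pseudo-regret is $\widetilde R_n=\sum_{i=0}^K T_i(n)\Delta_i$.

### 2.1 Conservative Exploration

Arm 0 is the default, and its mean $\mu_0>0$ is known. Given $\alpha\in(0,1]$ and $\delta\in(0,1)$, the learner must ensure with probability at least $1-\delta$ that its budget never becomes negative:

$$
\widetilde Z_t:=\sum_{s=1}^t\mu_{I_s}-(1-\alpha)\mu_0t\ \ge\ 0\qquad\text{for all }t. \tag{1}
$$

## 3 The Stochastic Setting

### 3.1 Conservative UCB

Fix a positive nondecreasing function $\psi$ and put $w_s=\sqrt{\psi(s)/s}$. Monotonicity is also used, implicitly, by Wu et al.

> **Algorithm 1 (Wu et al., 2016).** In round $t$:
>
> 1. Set $\theta_0(t)=\lambda_0(t)=\mu_0$. For $i>0$ and $s=T_i(t-1)$, set $\theta_i(t)=\hat\mu_{i,s}+w_s$ and $\lambda_i(t)=\max\{0,\hat\mu_{i,s}-w_s\}$. If $s=0$, these are $\infty$ and $0$.
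> 2. Choose $J_t\in\arg\max_i\theta_i(t)$.
> 3. Compute $\xi_t=\sum_{s<t}\lambda_{I_s}(t)+\lambda_{J_t}(t)-(1-\alpha)\mu_0t$.
> 4. Pull $J_t$ if $\xi_t\ge0$, and pull arm 0 otherwise.

Call $D_i(t)=T_i(t-1)\,(\mu_0-\lambda_i(t))$ the *debt* of arm $i$. The test compares the debts with an allowance that grows linearly:

$$
\xi_t=\alpha\mu_0t-\bigl(\mu_0-\lambda_{J_t}(t)\bigr)-\sum_{i=1}^K D_i(t). \tag{2}
$$

For $i>0$, let $F_i^+$ be the event that $\hat\mu_{i,s}\le\mu_i+w_s$ at every sample size reached. Define $F_i^-$ likewise by $\hat\mu_{i,s}\ge\mu_i-w_s$. Let $F$ be the intersection of these $2K$ events.

**Definition 1.** The function $\psi$ is *valid* if $\mathbb P(F)\ge1-\delta$. It is *calibrated* if each of the $2K$ events fails with probability at most $\delta/(2K)$, and $\psi(2)\ge\log(4K/\delta)$.

**Remark 2 (Choosing $\psi$).** The usual proof of validity combines Hoeffding's inequality with a union bound, and requires $2K\sum_s e^{-\psi(s)/2}\le\delta$. Every such $\psi$ is calibrated, so calibration then costs nothing extra.

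An example is $\psi(s)=2\log(3Ks^3/\delta)$. This is the first choice of Wu et al., with a factor 3 that the union bound already needs for validity. Iterated-logarithm bounds may also be used, at level $\delta/(2K)$ per side. Both formulas of Wu et al. satisfy the condition on $\psi(2)$ as printed.

Let $L=\psi(n)$. The theorem of Wu et al. asserts that, with probability at least $1-\delta$, constraint (1) holds and for every $n$

$$
\widetilde R_n\le\sum_{i>0:\Delta_i>0}\Bigl(\frac{4L}{\Delta_i}+\Delta_i\Bigr)+\frac{2(K+1)\Delta_0}{\alpha\mu_0}+\frac{CL}{\alpha\mu_0}\sum_{i=1}^K\frac{\Delta_0}{\max\{\Delta_i,\Delta_0-\Delta_i\}} \tag{3}
$$

with $C=6$, and $\widetilde R_n=O\bigl(\sqrt{nKL}+KL/(\alpha\mu_0)\bigr)$. We read $0/0$ as $0$.

**Theorem 3.** *Let $c=3$ if $\psi$ is calibrated, and $c=4$ if it is only valid. With probability at least $1-\delta$, Algorithm 1 satisfies (1) and, for every $n$,*

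$$
\widetilde R_n\le\sum_{i>0:\Delta_i>0}\Bigl(\frac{4L}{\Delta_i}+\Delta_i\Bigr)+\frac{(K+1)\Delta_0}{\alpha}+\frac{2cL}{\alpha\mu_0}\sum_{i=1}^K\frac{\Delta_0}{\max\{\Delta_i,\Delta_0\}}, \tag{4}
$$

$$
\widetilde R_n\le2\sqrt{nKL}+K+\frac{K+1}{\alpha}+\frac{2cKL}{\alpha\mu_0}. \tag{5}
$$

Term by term, (4) implies (3) with $C=2c$, which is 6 for calibrated $\psi$. For either value of $c$, (5) has the published worst-case order when $L\ge1$.

**Remark 4.** The constant 6 has a simple meaning. At its latest pull, an arm's empirical mean was at most one radius below $\mu^*$. The new observation costs at most a second radius, and passing to the lower confidence bound costs a third. The arm's gap is at most two radii, and $3\cdot2=6$.

### 3.2 Assuming Only Validity

Validity alone cannot give the published constant in the model of Section 2, which is that of Wu et al.

**Proposition 5.** *For every $C<8$ there are an instance, a nondecreasing $\psi$ with $\mathbb P(F)=1$, and a horizon $n$ at which (3) fails with positive probability.*

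Such a $\psi$ is valid for every $\delta$, including any $\delta$ below that probability. So the constant in Theorem 3 is optimal for valid $\psi$, and no argument that uses only the event $F$ can give 6.

The example uses noise whose law changes over time. If each arm has a fixed law, an additional exchange argument removes the need for calibration.

**Proposition 6.** *Suppose each arm's successive rewards form an i.i.d. sequence, independently across arms. Suppose $\mathbb P(F)\ge1-\delta$, where $F$ now covers all sample sizes $s\ge1$. Then the theorem of Wu et al. holds with $C=6$.*

## 4 Conclusion

The latest pull of an arm controls both its regret and its debt, and the guarantees for Conservative UCB follow by summing over arms. The only delicate point is the single observation received at that pull. It accounts for the whole difference between the constants 6 and 8.

# Appendix

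## A Proof of Theorem 3

**The event.** Fix an optimal arm $*$. For $c=4$, work on $F$. For $c=3$, replace each $F_i^-$ with $i\ne *$ by

$$
G_i:\qquad \hat\mu_{i,m+1}\ge\hat\mu_{i,m}-\sqrt{\psi(m+1)/m}\quad\text{at every sample size } m+1\ge2\text{ reached}.
$$

We check that this keeps the failure probability at most $\delta$. Let $\eta_s$ be the noise at the $s$th pull of arm $i$, or zero if there is no such pull. It is 1-subgaussian given the earlier ones. For fixed weights $a_s$, the Azuma–Hoeffding inequality gives $\mathbb P(\sum a_s\eta_s>x)\le\exp(-x^2/(2\sum a_s^2))$.

The difference $\hat\mu_{i,m}-\hat\mu_{i,m+1}$ is such a sum, with $\sum a_s^2=1/(m(m+1))$. Since $q:=e^{-\psi(2)/2}\le\sqrt{\delta/(4K)}\le1/2$,

$$
\mathbb P(G_i^c)\le\sum_{m\ge1}q^{m+1}\le2q^2\le\frac{\delta}{2K}.
$$

For either $c$, our event therefore has probability at least $1-\delta$. On it, $\lambda_i(t)\le\mu_i$ and $\theta_{J_t}(t)\ge\theta_*(t)\ge\mu^*$ for all $i$ and $t$.

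**The constraint.** If $\xi_t\ge0$, then $\widetilde Z_t\ge\xi_t\ge0$. Otherwise $\widetilde Z_t=\widetilde Z_{t-1}+\alpha\mu_0$. Induction gives (1).

**The latest pull.** Let $t\le n+1$, let arm $i>0$ have $T_i(t-1)=m+1\ge2$, and put $r=\sqrt{L/m}$. At its latest pull the arm's index was at least $\mu^*$, so $\hat\mu_{i,m}\ge\mu^*-r$. Hence

$$
\Delta_i\le2r\qquad\text{and}\qquad\lambda_i(t)\ge\mu^*-cr. \tag{6}
$$

The first inequality follows from $F_i^+$. For the second, $\lambda_i(t)\ge\hat\mu_{i,m+1}-r$. This is at least $\mu^*-3r$ on $G_i$. It is at least $\mu^*-\Delta_i-2r$ on $F_i^-$, which suffices when $c=4$ or $i=*$.

**The other arms.** Take $t=n+1$. By (6), $m\Delta_i\le2\sqrt{Lm}$ and $m\Delta_i^2\le4L$. So each suboptimal arm $i>0$ satisfies

$$
T_i(n)\Delta_i\le\Delta_i+\min\Bigl\{\frac{4L}{\Delta_i},\ 2\sqrt{LT_i(n)}\Bigr\}. \tag{7}
$$

This is trivial for an arm pulled at most once.

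**The default arm.** We may assume $\Delta_0>0$, since otherwise arm 0 causes no regret. Both $(cr-\Delta_0)\Delta_i\le cr\cdot2r$ and $(cr-\Delta_0)\Delta_0\le c^2r^2/4$ are at most $2cr^2=2cL/m$. Using $\lambda_i(t)\ge0$ for one pull and (6) for the other $m$, we get

$$
D_i(t)\le\mu_0+m(cr-\Delta_0)\le\mu_0+\frac{2cL}{\max\{\Delta_i,\Delta_0\}}. \tag{8}
$$

The final bound is again trivial for an arm pulled at most once. By (2), every $t\le n$ has $\xi_t\ge\alpha\mu_0(t-t_0)$, where

$$
t_0=\frac{K+1}{\alpha}+\frac{2cL}{\alpha\mu_0}\sum_{i=1}^K\frac1{\max\{\Delta_i,\Delta_0\}}.
$$

So the algorithm pulls $J_t$ whenever $t_0\le t\le n$. Also $J_t\ne0$, because $\theta_0(t)<\mu^*$. Thus $T_0(n)\le t_0$.

Sum (7) over the arms and add $\Delta_0t_0$. The first term of the minimum gives (4). The second gives (5), since $\sum_{i>0}\sqrt{T_i(n)}\le\sqrt{nK}$. ∎

## B Proof of Proposition 5

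**The instance.** Let $m$ be a large even integer, and set

$$
\varepsilon=m^{-3},\quad k=m^8,\quad K=k+1,\quad Q=m^2,\quad \mu_0=1-1/m,\quad \alpha\mu_0=1/Q.
$$

Define $\psi$ by $w_s=\frac14+(m-s)\varepsilon$ for $s\le m$, and $\psi(s)=m/16$ for $s\ge m$. It is nondecreasing because $2m\varepsilon<1/4$.

Arm $K$ always pays 1. Arms $1,\dots,k$ have mean $(1-\varepsilon)/2$. Up to round $t_1=Qk(m/2-3)$ their noise is $\pm1/4$ with equal probabilities. Afterwards it is centred and takes each of the values $1/4$, $0$ and $-(m-10)/2$ with positive probability.

We give the nonzero values a small total probability $p$. The moment generating function is then at most $1+p(\cosh(mu)-1)$. For small enough $p$ this is at most $e^{u^2/2}$ for all $u$.

**The order of play.** Call an arm $i\in\{1,\dots,k\}$ *live* if it has fewer than $m$ pulls and all its noise values so far equal $1/4$. A live arm with $s\ge1$ pulls has index $1+(m-s-\frac12)\varepsilon$. An arm that ceases to be live has index below 1, whereas arm $K$ always has index above 1.

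So among arms $1,\dots,k$ only live ones are pulled, those with fewest pulls first. While a live arm remains, arm $K$ is pulled at most $1+m/(4\varepsilon^2)\le m^7$ times. The test therefore passes at most $2km$ times during this period.

By (2), the test passes exactly when $t\ge QB_t$, where $B_t=\mu_0-\lambda_{J_t}(t)+\sum_{i=1}^KD_i(t)$. As long as arm $K$ has at most $m^7$ pulls,

$$
\Bigl|B_t-\sum_{i=1}^kD_i(t)\Bigr|\le m^7+1\le k/2.
$$

Suppose one of the first $k$ arms has $s\le m$ pulls, with all noise values equal to $1/4$ except possibly a last value of $-1/4$. Then $s\lambda_i\in[s/2-1,s/2]$ and $s\mu_0\in[s-1,s]$, so $|D_i-s/2|\le1$.

**The event $F$ always holds.** An arm that is live after round $t_1$ has at least $m-10$ pulls. Otherwise none of the first $k$ arms would have more than $m-10$ pulls by then, giving $B_t\le k(m/2-7/2)$ for all $t\le t_1$. The test would pass at least $Qk/2>2km$ times, a contradiction.

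The value $-(m-10)/2$ is therefore only ever added to a noise sum $s/4$ with $s\ge m-10$. All noise averages stay in $[-1/4,1/4]$, and $F$ holds.

**The bound can fail.** Consider a run in which arms $1,\dots,k$ receive noise $1/4$ on their first $m-1$ pulls. When each has had $m-1$ pulls, $B_t\ge k(m/2-2)$, so all the $m$th pulls come after round $t_1$. With positive probability such a run occurs and every $m$th pull has noise $-(m-10)/2$.

After these pulls, $m\lambda_i\le5$ and $D_i\ge m-6$ for each of the $k$ arms. The test then fails in all remaining rounds up to $n=Qk(m-7)$. As $m\to\infty$,

$$
\widetilde R_n\ge\Delta_0T_0(n)\ge\frac{n-2km}{m}=(1-o(1))\,Qk.
$$

On the other hand, $L=m/16$, $\Delta_0=1/m$, and $\Delta_i\ge1/2$ for $1\le i\le k$. The right side of (3) is at most

$$
k\Bigl(\frac m2+1\Bigr)+\frac{2(k+2)Q}{m}+\frac{CmQ}{16}\Bigl(\frac{2k}{m}+1\Bigr)=\Bigl(\frac C8+o(1)\Bigr)Qk.
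$$

For $C<8$ and large $m$, (3) fails. ∎

## C Proof of Proposition 6

If $\Delta_0=0$, Theorem 3 applies directly, so assume $\Delta_0>0$. Call arm $i$ *poor* if $\Delta_i>\Delta_0$. For a poor arm, let $M=M_i$ be the least $s$ with $2w_s<\Delta_i$, or $\infty$ if there is none. For each poor arm with finite $M$ we replace $F_i=F_i^+\cap F_i^-$ by an event that is at least as likely.

**The exchange.** Let $\eta_1,\eta_2,\dots$ be the arm's noise, and put $b_s=sw_s$ and $b_0=0$. Let $A_s$ be the event that

$$
\mu^*-w_u\le\hat\mu_{i,u}\le\mu_i+w_u\qquad\text{for all }1\le u<s.
$$

Then $A_s$ is independent of $\eta_s$, and $A_{M+1}$ is empty. Let $E_i$ be the event that, for every $s\le M$ for which $A_s$ holds,

$$
\hat\mu_{i,s}\le\mu_i+w_s\qquad\text{and}\qquad\eta_s\ge-2b_{M+1-s}.
$$

Both $\mathbb P(A_s)$ and $p_s=\mathbb P(\eta_1<-2b_s)$ are nonincreasing in $s$. The rearrangement inequality gives $\sum_{s\le M}\mathbb P(A_s)p_{M+1-s}\le\sum_{s\le M}\mathbb P(A_s)p_s$. Therefore

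$$
\mathbb P(E_i^c)\le\sum_{s\le M}\Bigl[\mathbb P(A_s,\ \hat\mu_{i,s}>\mu_i+w_s)+\mathbb P(A_s,\ \eta_s<-2b_s)\Bigr]\le\mathbb P(F_i^c).
$$

For the last step, the two events in the bracket force the first violation of $F_i$ to occur at sample $s$, upwards and downwards respectively. They are thus disjoint subsets of $F_i^c$, also across different $s$.

By independence across arms, the modified event has probability at least $1-\delta$. We work on it from now on.

**The bounds.** The optimal arm keeps its event, so $\theta_{J_t}(t)\ge\mu^*$. By induction, a modified arm receives an $s$th pull only if $A_s$ holds. Hence $\hat\mu_{i,s}\le\mu_i+w_s$ at every sample size reached, and (1) and (7) follow as in Appendix A.

Suppose $n<M_i$ for some poor arm. Then $\Delta_i\le2\sqrt{L/n}$. Arms $0$ and $i$ together cause regret at most $n\Delta_i\le\min\{4L/\Delta_i,\,2\sqrt{nL}\}$, and (7) for the remaining arms finishes the proof.

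Otherwise every poor arm has $\psi(M)\le L$ and $M-1\le4L/\Delta_i^2$. After $s\ge1$ pulls its debt satisfies

$$
\begin{aligned}
D_i&\le s(\mu^*-\hat\mu_{i,s})+b_s\le\Delta_i+b_{s-1}+b_s+2b_{M+1-s}\\
&\le\Delta_i+2\sqrt{L(2M+1)}\le2+6L/\Delta_i.
\end{aligned}
$$

The second line uses Cauchy–Schwarz and $32L^2/\Delta_i^2+12L\le(6L/\Delta_i+\Delta_i)^2$.

Every other arm keeps $F_i$, so the first inequality of (8) with $c=4$ gives $D_i\le1+4L/\Delta_0$. Thus every arm has $D_i\le2+6L/\max\{\Delta_i,\Delta_0\}$. As in Appendix A, (2) yields

$$
\alpha\mu_0T_0(n)\le2K+1+\sum_{i=1}^K\frac{6L}{\max\{\Delta_i,\Delta_0\}}.
$$

Together with (7), this gives (3) with $C=6$ and the worst-case bound. ∎
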